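\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Fusion of Responses in Multivariate Regression\\ with Unknown Clusters and Unknown Error Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A response in a multivariate regression can borrow strength from the others through similar regression functions and through correlated errors. We determine how much can be borrowed, and show that neither structure has to be known. Consider an oracle that is given the Gaussian error covariance and a bound on the distance between every pair of regression functions. For regular designs its minimax error for each response is, up to constants, the value of an explicit convex program. We construct one estimator that attains this value for all $r$ responses, every covariance matrix, and all distance bounds above a resolution of $\sqrt{\log r}$ noise units. The upper bound allows any design, a singular covariance, and $p,r\gg n$. It needs no separation between clusters. The resolution cannot be improved, and under correlated errors it cannot be replaced by an additive logarithmic remainder. The estimator minimizes a fusion penalty on fitted values over a confidence region, with penalty weights learned sequentially. We extend the upper bound to binary responses with arbitrary dependence.
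\end{abstract}

\section{Introduction}

Suppose that $r$ responses and $p$ covariates are recorded on each of $n$ units, and that
\begin{equation}\label{model}
Y=XB^*+E,
\end{equation}
where $X\in\R^{n\times p}$ is fixed, $B^*=(\beta_1^*,\ldots,\beta_r^*)\in\R^{p\times r}$, and the rows of $E$ are independent with mean zero and covariance $\Sigma$. We write $\Theta^*=\Ex Y$, $e_k$ for the $k$th coordinate vector, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. The letter $C$ denotes absolute constants that may change between appearances. Prediction errors are not divided by $n$. Thus if $\|\beta_k^*\|_0\le s$, a separate regression for response $k$ gives $\|X(\hat\beta_k-\beta_k^*)\|^2$ of order $\Sigma_{kk}\,s\log(ep/s)$.

To improve on separate regressions, \citet{price18} proposed the multivariate cluster elastic net (MCEN), which adapts a method of \citet{witten14} from covariates to responses. It minimizes
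\[
\frac1{2n}\|Y-XB\|^2+\delta\|B\|_1+\frac{\gamma}{2n}\sum_{q=1}^Q\frac1{|D_q|}\sum_{l,m\in D_q}\|X(\beta_l-\beta_m)\|^2
\]
over $B$ and over partitions $D_1,\ldots,D_Q$ of the responses. Their goal was to find related responses and pool them without a model for $\Sigma$. Their theory takes the partition as known, and its high-dimensional rate is that of separate lassos. Their genomics example also shows why guarantees for individual responses matter: MCEN improved the prediction of birth weight but worsened that of cotinine level. We therefore ask how accurately each response can be predicted when both the relations among the $\beta_l^*$ and the matrix $\Sigma$ are unknown.

Neither object can simply be estimated and plugged in. A general $\Sigma$ is not estimable in operator norm when $r\gg n$. Even for two independent responses with unit variance and no sparsity, a squared distance $\|X(\beta_1^*-\beta_2^*)\|^2$ of smaller order than $\sqrt p$ cannot be distinguished from zero \citep{baraud02}. We show that one can nevertheless perform as well as an oracle that knows $\Sigma$ exactly and knows all pairwise distances to a squared resolution of order $\log r$. As a special case, if response $k$ shares its coefficients with an unknown cluster $D$, our estimator has
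\[
\|X(\hat\beta_k-\beta_k^*)\|^2\le C\Big\{s\log(ep/s)\,\mathrm{Var}(\bar\epsilon_D)+\max_l\Sigma_{ll}\,\log(2r)\Big\}
\]
with high probability, where $\bar\epsilon_D$ is the average over $D$ of the errors of one unit. No assumption is made about the coefficients outside $D$. The full result is stronger, because a difference of two responses in \emph{any} cluster is pure noise and can be used to cancel the noise in response $k$.

Methods for multivariate regression usually model one of the two structures. \citet{kim09} and \citet{kim12} fuse responses along a graph or tree supplied in advance. \citet{rothman10} estimate a sparse $\Sigma^{-1}$ together with the coefficients, and \citet{ham24} assume equicorrelated errors. \citet{gagnon12} remove shared noise using responses known to carry no signal. Our oracle can use clusters, graphs and such controls together, with an unrestricted $\Sigma$.

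Adaptation to unknown similarity has been studied mainly for independent tasks. The closest work is that of \citet{marienwald21} and \citet{blanchard24}, who compare the risk for each of many mean vectors with that of an oracle knowing its neighbors. They track the leading constant, which we do not, but in our scaling their remainder is of order $\sqrt p$ up to logarithms. \citet{li22} and \citet{duan23} recover the benefit of informative sources or of clusters under separation conditions, and \citet{jing26} give an asymptotic oracle result for sequential shrinkage. \citet{lili26} obtain pooled rates when most tasks share a coefficient vector. \citet{chakraborty26} show that adaptation can have an unavoidable cost. These papers do not allow the errors of different tasks to be dependent, and Theorem~\ref{thm_res}(b) shows that dependence changes what is achievable.

Our proofs draw on several earlier ideas. That one can match a whole vector of distances without estimating them was discovered in density estimation by \citet{bousquet19} and developed by \citet{bousquet21}. Choosing predictions so that a sum of exponential weights cannot grow is in the tradition of \citet{blackwell56} and \citet{vovk05}. We also use Maurey's sampling argument \citep{pisier81}, a duality of the kind in \citet{donoho94}, and a sparse mixture prior like those of \citet{collier17}.

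Section~2 defines the benchmark and states the upper and lower bounds for Gaussian errors. Section~3 specifies the estimator. Section~4 treats binary responses, and Section~5 discusses limitations. Proofs are in the appendix.

\section{Least Squares Model}

\subsection{Method}

Let $A=(a_1,\ldots,a_M)\in\R^{r\times M}$ be a fixed matrix whose columns, called contrasts, include $e_1,\ldots,e_r$. The \emph{default contrasts} are all $e_l$ and all $e_l-e_m$ with $l<m$, so that $M=r(r+1)/2$. One may add sign changes, rescalings or other candidate linear relations. Fix $s\in\{1,\ldots,p\}$ and a number $L\ge\log(3M)$, and define
\[
\cH=\{X\beta:\|\beta\|_0\le s\},\qquad d=\max\{s\log(ep/s),L\},\qquad \sigma(w)=(w^T\Sigma w)^{1/2}.
\]
For $\rho\in[0,\infty)^M$ let
\[
\mathcal B(\rho)=\{B:\ \|\beta_l\|_0\le s\text{ for all }l,\ \ \|XBa_j\|\le\rho_j\text{ for all }j\}.
\]
Exact clusters, approximate clusters, trees and graphs on the responses correspond to particular choices of $\rho$.

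An oracle that knows $\Sigma$ and knows that $B^*\in\mathcal B(\rho)$ can choose $c\in\R^M$ and run best subset regression on the adjusted response $Y(e_k-Ac)$. The adjustment changes the noise level to $\sigma(e_k-Ac)$ and adds a bias of norm at most $\sum_j|c_j|\rho_j$. The best choice of $c$ gives an error at most of order
\begin{equation}\label{psi}
\Psi_k(\rho)=\inf_{c\in\R^M}\Big\{\sqrt d\,\sigma(e_k-Ac)+\sum_{j=1}^M|c_j|\rho_j\Big\}.
\end{equation}

Our estimator does not try to find this $c$. It minimizes a weighted fusion penalty $\sum_j\gamma_j\|Fa_j\|^2$ over matrices of fitted values $F$ in a confidence region, and raises the weight of a contrast when fresh data suggest that the fitted contrast is too long. The averaged fit has two properties. None of its contrasts is much longer than the true one, and every sparse combination of its columns is as accurate as the noise in that combination allows. Together these imply the oracle's bound for all $c$ at once. We call the result the \emph{reweighted fusion estimator} and denote it by $\hat B=(\hat\beta_1,\ldots,\hat\beta_r)$. It is defined in Section~\ref{alg} and uses only $X$, $Y$, $A$, $s$, $L$ and auxiliary randomization.

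\subsection{Theoretical Results}

We use the following assumptions.
\begin{enumerate}
\item[A1] The rows of $E$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is any positive semidefinite matrix.
\item[A2] $n\ge C_0d$ for a sufficiently large absolute constant $C_0$.
\item[A3] For some $\kappa\in(0,1]$ with $d\ge16/\kappa^2$, the set $\cH$ contains at least $e^{\kappa d}$ vectors of norm at most one whose mutual distances are at least $\kappa$.
\end{enumerate}
Assumption A2 is the usual sample size for one sparse regression, and it allows $r$ to be exponential in $n$. Assumption A3 is needed only for lower bounds. When $d=s\log(ep/s)$ and $d$ exceeds a constant, it holds if $s=p$ and $X$ has full column rank. It also holds if the largest and smallest $2s$-sparse eigenvalues of $X^TX$ have a bounded ratio, by the standard packing of sparse vectors \citep{raskutti11}.

For $\ell\ge0$, define the true distances at resolution $\sqrt\ell$ by
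\[
\rho^{(\ell)}_j=\|XB^*a_j\|+\sqrt\ell\,\sigma(a_j).
\]

\begin{theorem}\label{thm_main}
Assume A1 and A2, and let $X$ and $B^*$ be arbitrary. With probability at least $1-2e^{-L}$, simultaneously for $k=1,\ldots,r$,
\begin{equation}\label{main}
\|X(\hat\beta_k-\beta_k^*)\|\le C\Big\{\min_{h\in\cH}\|h-X\beta_k^*\|+\Psi_k\big(\rho^{(L)}\big)\Big\}.
\end{equation}
\end{theorem}

The first term vanishes if $\beta_k^*$ is $s$-sparse. The other columns of $B^*$ need not be sparse, and no eigenvalue of $\Sigma$ or $X^TX$ enters the constant. Averaging over a set of responses is one choice of $c$ in \eqref{psi}, which gives the following.

\begin{corollary}\label{cor_cluster}
Use the default contrasts. On the event of Theorem~\ref{thm_main}, for every $k$ with $\|\beta_k^*\|_0\le s$ and every nonempty $D\subseteq\{1,\ldots,r\}$,
\[
\|X(\hat\beta_k-\beta_k^*)\|^2\le C\Big\{d\,\mathrm{Var}(\bar\epsilon_D)+\frac1{|D|}\sum_{l\in D}\|X(\beta_l^*-\beta_k^*)\|^2+L\max_l\Sigma_{ll}\Big\},
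\]
where $\mathrm{Var}(\bar\epsilon_D)=|D|^{-2}\sum_{l,m\in D}\Sigma_{lm}$.
\end{corollary}

The corollary also gives cluster recovery. Suppose the responses form $Q$ exact clusters with $s$-sparse coefficients, and let $\varepsilon^2$ be the largest of the above bounds when $D$ is the cluster of $k$. If the cluster means are more than $4\varepsilon$ apart, every distance between fits within a cluster is smaller than every distance between clusters. Single linkage with $Q$ groups then returns the true partition.

Two examples show the role of the error correlation. In the first, MCEN clusters the noise. Take $\delta=0$ and $X$ of rank $p$. Let four responses have means $\mu,\mu,-\mu,-\mu$ with $\|\mu\|^2=p/4$, and errors $\xi,-\xi,\xi,-\xi$ with $\xi\sim N(0,I_n)$. The least squares fits are $\pm\mu\pm f$, where $\|f\|^2=p+o_P(p)$ and $\langle f,\mu\rangle=o_P(p)$. For $\gamma>0$, MCEN shrinks these four points toward the centers of their k-means partition. For $Q=2$ or $3$ that partition joins only responses with the same error. So for all $Q$ and $\gamma$ the first fit lies on $f+\R\mu$ or on $\R(\mu+f)$, and its squared error is at least $p/5-o_P(p)$. Corollary~\ref{cor_cluster} with $s=p$ gives $CL$.

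In the second example, pooling within the true cluster is not enough. Let $\Sigma=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$ with $0<\varrho<1$, the covariance considered by \citet{price18}, and let $k$ lie in an exact cluster $D$ with $s$-sparse coefficients. The cluster average has variance at least $\varrho$. Under A3, methods that use only the responses in $D$ therefore have worst-case squared error at least of order $\varrho d$. If another set $D_0$ of responses has no signal, subtracting its average removes the common noise. Theorem~\ref{thm_main} then gives $C(d/|D|+d/|D_0|+L)$, without knowledge of $D$, $D_0$ or the form of $\Sigma$.

We next show that $\Psi_k(\rho)$ is the minimax rate for every individual pair $(\Sigma,\rho)$.

\begin{theorem}\label{thm_lower}
Assume A1 and A3, and fix any $\Sigma$, $\rho$ and $k$. For every estimator $\tilde\beta$, which may depend on $\Sigma$ and $\rho$, there is a $B^*\in\mathcal B(\rho)$ with
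\[
P\big\{\|X(\tilde\beta-\beta_k^*)\|\ge\kappa^{3/2}\Psi_k(\rho)/3\big\}\ge1/2 .
\]
\end{theorem}

If $B^*\in\mathcal B(\rho)$ and $\rho_j\ge\sqrt L\,\sigma(a_j)$ for all $j$, then $\Psi_k(\rho^{(L)})\le2\Psi_k(\rho)$. Hence, under A1--A3, the single estimator $\hat B$ is minimax rate optimal for every response, every $\Sigma$, and every class $\mathcal B(\rho)$ above this resolution. The last result of this section concerns what happens below it.

\begin{theorem}\label{thm_res}
Use the default contrasts, and assume A1, A3 and $r\ge d^3+1$.
\begin{enumerate}
\item[(a)] Let $\Sigma=I$. For every estimator $\tilde\beta$ there is a $B^*$ with $s$-sparse columns such that $\Psi_1(\rho^{(\ell)})\le1+\sqrt{2\ell}$ for all $\ell\ge0$, while
\[
P\big\{\|X(\tilde\beta-\beta_1^*)\|^2\ge\kappa^3\log(r)/24\big\}\ge1/2 .
\]
\item[(b)] There is a $\Sigma$ with unit diagonal and largest eigenvalue $2$ for which the following holds. For every estimator $\tilde\beta$, which may depend on $\Sigma$, there is a $B^*$ with $s$-sparse columns forming at most three exact clusters such that $\Psi_1(\rho^{(0)})\le1$, while
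\[
P\big\{\|X(\tilde\beta-\beta_1^*)\|^2\ge\kappa^3d/128\big\}\ge1/4 .
\]
\end{enumerate}
\end{theorem}

By (a), no estimator satisfies \eqref{main} with $\rho^{(L)}$ replaced by $\rho^{(\ell)}$ for $\ell=o(\log r)$. Part (b) concerns the form of the bound. Corollary~\ref{cor_cluster} might suggest that one can match an oracle knowing the exact distances, at an additive cost of $\log r$ in squared error. With $r$ of order $d^3$, part (b) shows that this is false. That oracle can have bounded error while no estimator improves on the order of a separate regression.

\section{Algorithm}\label{alg}

Draw a uniformly random orthonormal basis $u_1,\ldots,u_n$ of $\R^n$, independently of the data. The algorithm reads the rotated rows $u_i^TY$ in order. Put
\[
P_t=\sum_{i\le t}u_iu_i^T,\quad R_t=I-P_t,\quad n_0=\lfloor n/4\rfloor,\quad N=\lceil d/L\rceil,\quad \hat\nu_j=\|P_{n_0}Ya_j\|/\sqrt{n_0},
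\]
and let $\cW=\{Ac:\|c\|_0\le N+1\}$. At time $t$ a matrix $F$ is a candidate for $R_t\Theta^*$, the mean of the unread data. We compare it with the data already read through
\[
\cD_t(F,w,h)=\frac n{n-t}(Fw-R_th)-\frac ntP_t(Yw-h).
\]
Let $\cK_t$ be the set of $F\in\R^{n\times r}$ such that $R_tF=F$, $\|Fa_j\|\le2\sqrt n\,\hat\nu_j$ for all $j$, and
\begin{equation}\label{region}
|\langle g,\cD_t(F,w,h)\rangle|\le K\sqrt{d/t}\;\|g\|\,\|P_t(Yw-h)\|
\quad\text{for all }w\in\cW,\ h\in\cH,\ g\in\cH-\cH .
\end{equation}
This set is compact and convex. The constant $K$ and the step size $\eta$ below are absolute constants fixed in the proofs. A contrast with $\hat\nu_j=0$ has $Fa_j=0$ on $\cK_t$ and is omitted from steps 1 and 2.

\begin{enumerate}
\item Set $\gamma_{n_0,j}=1$ for all $j$.
\item For $t=n_0,\ldots,2n_0-1$:
\begin{enumerate}
\item With the weights fixed, compute
\begin{equation}\label{fuse}
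F_t=\argmin_{F\in\cK_t}\sum_j\gamma_{tj}\,\|Fa_j\|^2/\hat\nu_j^2 .
\end{equation}
Break ties by least norm, and set $F_t=0$ if $\cK_t$ is empty.
\item Read the next row and set $\gamma_{t+1,j}=\gamma_{tj}\exp\{\eta(G_{tj}-v_{tj}/4)\}$, where
\[
G_{tj}=\frac{(u_{t+1}^TF_ta_j)\,\{u_{t+1}^T(F_t-Y)a_j\}}{\hat\nu_j^2},\qquad
v_{tj}=\frac{\|F_ta_j\|^2}{(n-t)\hat\nu_j^2}.
\]
\end{enumerate}
\item Let $\bar F$ and $H$ be the averages of $F_t$ and $R_t$ over these $n_0$ steps. For each $k$ choose
\begin{equation}\label{final}
\hat h_k\in\argmin_{h\in\cH}\big\{h^THh-2\langle h,\bar Fe_k\rangle\big\},
\end{equation}
and return an $s$-sparse $\hat\beta_k$ with $X\hat\beta_k=\hat h_k$.
\end{enumerate}
Since $\bar Fe_k$ lies in the range of $H$, \eqref{final} is a weighted best subset problem and has a solution.

The conditional mean of $G_{tj}$ is proportional to $\langle F_ta_j,F_ta_j-\Theta^*a_j\rangle$. This is a linear functional of $\Theta^*$, so fresh rows measure it with an accuracy that does not depend on the dimension. This is how the algorithm avoids the $\sqrt p$ cost of estimating $\|\Theta^*a_j\|^2$. A fitted contrast that stays too long acquires an exponentially large weight, whereas optimality in \eqref{fuse} keeps the total weight from growing in expectation.

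For fixed supports of $g$, $h$ and $c$, condition \eqref{region} is a linear matrix inequality. So \eqref{fuse} is a semidefinite program with $e^{O(d)}$ blocks of polynomial size. For $L=\log(3M)$ this is polynomial in $M$ but, like best subset selection, exponential in $s\log(ep/s)$. If $s=p$ and $L\ge\alpha p$ for a fixed $\alpha>0$, only $M^{O(1/\alpha)}$ blocks are needed and the whole program has polynomial size.

The unread rows can be used to select the sparsity level separately for each response.

\begin{corollary}\label{cor_s}
Assume A1. Let $\mathcal S$ be a set of sparsity levels that each satisfy A2, with $L\ge\log(3M|\mathcal S|)$. Run the algorithm with the same basis for every $s\in\mathcal S$. For each $k$, keep the fit $\hat h_k^{(s)}$ that minimizes $\|R_{2n_0}(Ye_k-\hat h_k^{(s)})\|$. With probability at least $1-3|\mathcal S|e^{-L}$, these fits satisfy \eqref{main} for all $k$, with the right side minimized over $s\in\mathcal S$.
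\end{corollary}

\section{Binomial Model}

\subsection{Method}

Now let the rows $y_i\in\{0,1\}^r$ of $Y$ be independent, and let $\pi_k^*=\Theta^*e_k$ be the vector of success probabilities of response $k$. The joint distribution within a row is unrestricted. This matters for applications such as the purchases analyzed by \citet{price18}, where items bought together need not be conditionally independent.

Let $\cH\subset[0,1]^n$ be a finite set of candidate probability vectors. Use the default contrasts, take $L\ge\log(3M)$ and $d\ge\max\{\log(n|\cH|),L\}$, and define
\[
\tau(w)^2=\max_i\mathrm{Var}(w^Ty_i).
\]
Binary data cannot be rotated, so we need a bound on leverage.
\begin{enumerate}
\item[B1] $n\ge4$, and $\|g\|_\infty\le c_0(\sqrt L/d)\|g\|$ for all $g\in\cH-\cH$, where $c_0\le1$ is a sufficiently small absolute constant.
\end{enumerate}

\begin{theorem}\label{thm_bin}
Under B1, with probability at least $1-2e^{-L}$, the fits of Section~\ref{alg_bin} satisfy, for all $k$,
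\[
\|\hat h_k-\pi_k^*\|\le C\inf_{h\in\cH,\,c\in\R^M}\Big\{\|h-\pi_k^*\|+\sqrt d\,\tau(e_k-Ac)+\sum_j|c_j|\big(\|\Theta^*a_j\|+\sqrt L\big)+\sqrt L\Big\}.
\]
\end{theorem}

For sparse logistic regression, include the intercept in $X$. Suppose that $|x_{ij}|\le1$ and that the $2s$-sparse eigenvalues of $X^TX/n$ are at least $\kappa_0>0$. Let $\cH$ consist of the logistic fits with $\|\beta\|_0\le s$, $\|\beta\|_1\le b$ and coefficients in $n^{-1}\mathbb Z$. We may take $d$ of order $s\log(np)+L$. The derivative of the logistic function is bounded above and below on $[-b,b]$, so $\|g\|_\infty\le C_{b,\kappa_0}\sqrt{s/n}\,\|g\|$, and B1 holds once $n\ge C_{b,\kappa_0}sd^2/L$. Rounding $\beta$ to the grid then changes the probability vector by at most a constant in norm. If response $k$ follows this model and lies in an unknown cluster $D$ of conditionally independent responses, its squared error is at most of order $s\log(np)/|D|+L$.

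\subsection{Algorithm}\label{alg_bin}

Steps 1--3 of Section~\ref{alg} are unchanged, but their ingredients are chosen differently. Let $u_1,\ldots,u_n$ be a uniformly random ordering of the coordinate vectors of $\R^n$, set $\hat\nu_j=1$, and take
\[
\cW=\Big\{e_k-\frac\lambda N\sum_{i=1}^Nb_i:\ 1\le k\le r,\ \lambda\in\{1,\ldots,n\},\ b_i\in\{0,\pm a_1,\ldots,\pm a_M\}\Big\}.
\]
Let $\cK_t$ be the set of $F\in[0,1]^{n\times r}$ such that $R_tF=F$ and
\begin{equation}\label{region_bin}
|\langle g,\cD_t(F,w,h)\rangle|\le K\Big\{\sqrt d\,\|g\circ P_t(Yw-h)\|+d\,\|g\|_\infty(1+\|w\|_1)\Big\}
\end{equation}
for all $w\in\cW$, $h\in\cH$ and $g\in\cH-\cH$. Here $\circ$ is the entrywise product and $K$ is again an absolute constant. The set $\cK_t$ is a polytope, so \eqref{fuse} is a quadratic program.

\section{Discussion}

We have shown that similarity between regression functions and correlation between errors can be exploited together, for each response, without knowing either. The program \eqref{psi} describes the gain, and the price of adaptation is a resolution of $\sqrt{\log r}$ noise units on each pairwise distance.

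The results are theoretical. The constants are not optimized, the confidence region is expensive to compute in general, and we report no numerical experiments. Lemma~\ref{lem_fusion} below uses only that the region is convex, satisfies the stated norm bounds and contains the truth. Any tractable relaxation with those properties can therefore be substituted, and it would be useful to know how much of the gain such relaxations retain. Theorem~\ref{thm_res} shows that the exact-distance oracle is out of reach, but it does not give the best adaptive rate at every configuration below the resolution. For binary responses we have not proved a matching lower bound or shown that B1 is necessary.

\section*{Appendix}

\subsection*{A.1. Proof of Theorem \ref{thm_main}}

We first show that the reweighting controls every contrast, and then that the confidence regions are valid and small. Let $\cF_t$ be generated by $(u_i,Y^Tu_i)_{i\le t}$, and write $\Ex_t$ for conditional expectation given $\cF_t$. For $t\ge n_0$, the objects $\hat\nu_j$, $\cK_t$, $F_t$ and $\gamma_{tj}$ are $\cF_t$-measurable. Throughout, $n_0\ge n/8$ and $n/2\le n-t\le n$.

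Call step $t$ \emph{regular} if $R_t\Theta^*\in\cK_t$ and, in the Gaussian model, $\sigma(a_j)\le2\hat\nu_j$ for all $j$. This event belongs to $\cF_t$. The first lemma covers both models.

\begin{lemma}\label{lem_fusion}
For a sufficiently small absolute constant $\eta>0$, the following holds with probability at least $1-e^{-L}$. If all steps are regular, then for every $j$,
\[
\|\bar Fa_j\|^2\le8\|\Theta^*a_j\|^2+CL\hat\nu_j^2 .
\]
\end{lemma}

\begin{proof}
The claim is trivial when $\hat\nu_j=0$, so we omit such $j$. Fix a regular step $t$ and write $u=u_{t+1}$, $f=F_ta_j$ and $f^*=R_t\Theta^*a_j$.

In the Gaussian model the vectors $E^Tu_i$ are i.i.d.\ $N(0,\Sigma)$ and independent of the basis. So given $\cF_t$, the vector $u$ is uniform on the unit sphere of the range of $R_t$, and $E^Tu$ is an independent $N(0,\Sigma)$ vector. In the binomial model $u$ selects a uniformly random unread row. In both models $\Ex_tuu^T=R_t/(n-t)$ and $\Ex(Y^Tu\mid\cF_t,u)=\Theta^{*T}u$. Hence
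\[
\mu_{tj}:=\Ex_tG_{tj}=\frac{\langle f,f-f^*\rangle}{(n-t)\hat\nu_j^2}.
\]
Because $\cK_t$ is convex and contains $R_t\Theta^*$, the first order condition for \eqref{fuse} gives
\begin{equation}\label{foc}
\sum_j\gamma_{tj}\mu_{tj}\le0 .
\end{equation}

We claim that
\begin{equation}\label{bern}
v_{tj}\le8,\qquad \Ex_t|G_{tj}|^q\le q!\,C^qv_{tj}\quad\text{for all integers }q\ge2 .
\end{equation}
In the binomial model $|u^Tf|\le1$ and $|G_{tj}|\le2|u^Tf|$, which suffices. In the Gaussian model $\|f\|,\|f^*\|\le2\sqrt n\,\hat\nu_j$, so $v_{tj}\le8$. The even moments of $u^Tz$ are at most those of $N(0,\|z\|^2/(n-t))$. Therefore the conditional $L^{2q}$ norms of $u^Tf$ and of $u^T(f-f^*)-u^TEa_j$ are at most $\sqrt{2qv_{tj}}\,\hat\nu_j$ and $8\sqrt{2q}\,\hat\nu_j$. The Cauchy--Schwarz inequality gives $\Ex_t|G_{tj}|^q\le(16q)^qv_{tj}^{q/2}$, and \eqref{bern} follows.

The variables $V=G_{tj}-v_{tj}/4$ and $V=\mu_{tj}-G_{tj}-v_{tj}/4$ satisfy the moment bound in \eqref{bern} with a larger $C$. For small $\eta$, expanding the exponential gives
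\[
\Ex_te^{\eta V}\le1+\eta\Ex_tV+v_{tj}\sum_{q\ge2}(C\eta)^q\le1+\eta\Ex_tV+\eta v_{tj}/4 .
\]
That is,
\begin{equation}\label{mgf}
\Ex_te^{\eta(G_{tj}-v_{tj}/4)}\le1+\eta\mu_{tj},\qquad \Ex_te^{\eta(\mu_{tj}-G_{tj}-v_{tj}/4)}\le1 .
\end{equation}

Define
\[
\gamma'_{tj}=\exp\Big\{\eta\sum_{i=n_0}^{t-1}(\mu_{ij}-G_{ij}-v_{ij}/4)\Big\},\qquad W_t=\sum_j(\gamma_{tj}+\gamma'_{tj}).
\]
By \eqref{foc} and \eqref{mgf}, the process $W_t$ stopped at the first irregular step is a nonnegative supermartingale. Its initial value is at most $2M\le e^L$. By Markov's inequality, its final value is at most $e^{2L}$ with probability at least $1-e^{-L}$. If this holds and all steps are regular, then $\gamma_{2n_0,j}\gamma'_{2n_0,j}\le e^{4L}$, so
\[
\sum_t(\mu_{tj}-v_{tj}/2)\le4L/\eta\quad\text{for all }j .
\]
Now $\|f\|^2/2-\langle f,f^*\rangle\ge\|f\|^2/4-\|f^*\|^2$ and $\|f^*\|\le\|\Theta^*a_j\|$. It follows that
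\[
\frac1{4n}\sum_t\|F_ta_j\|^2\le\frac{2n_0}n\|\Theta^*a_j\|^2+\frac{4L\hat\nu_j^2}\eta .
\]
Multiply by $4n/n_0$ and use convexity of the squared norm.
\end{proof}

For $z\in\R^n$ and $w\in\R^r$ define $\nu(z,w)^2=\|z\|^2/n+\sigma(w)^2$. For sets $S$ of at most $3s$ covariates and $T$ of at most $N+1$ contrasts, let
\[
\mathcal L_{S,T}=\{(z,w):\ z\in\mathrm{span}(X_S,\Theta^*A_T),\ w\in\mathrm{span}(A_T)\}.
\]

\begin{lemma}\label{lem_conc}
Assume A1 and A2. There is an absolute constant $C_1$ such that, with probability at least $1-e^{-d}$,
\begin{equation}\label{conc}
\Big|\frac1t\|P_t(z+Ew)\|^2-\nu(z,w)^2\Big|\le C_1\sqrt{d/n}\;\nu(z,w)^2
\end{equation}
for all $n_0\le t\le2n_0$, all $S,T$ and all $(z,w)\in\mathcal L_{S,T}$.
\end{lemma}

\begin{proof}
Fix a pair with $\nu(z,w)=1$ and a number $2\le q\le n_0$. Put $U_t=\|P_t(z+Ew)\|^2/t$, so that
\[
n_0U_{n_0}=\|P_{n_0}z\|^2+2\langle P_{n_0}z,Ew\rangle+\|P_{n_0}Ew\|^2 .
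\]
The last term is distributed as $\sigma(w)^2\chi^2_{n_0}$, and $\|\chi_{n_0}^2/n_0-1\|_{L^q}\le C\sqrt{q/n}$. Given the basis, the middle term is centered Gaussian with standard deviation at most $2\|z\|\sigma(w)\le\sqrt n$. The first term is $\|z\|^2\omega$ with $\omega\sim\mathrm{Beta}(n_0/2,(n-n_0)/2)$. The product of $\omega$ and an independent $\chi_n^2$ variable has the $\chi^2_{n_0}$ distribution, so conditional Jensen's inequality gives $\|n\omega/n_0-1\|_{L^q}\le C\sqrt{q/n}$. Altogether, $\|U_{n_0}-1\|_{L^q}\le C\sqrt{q/n}$.

The variables $\{u_i^T(z+Ew)\}^2$ are exchangeable, so their running averages $U_t$ form a reverse martingale. Doob's $L^q$ inequality and Markov's inequality give
\[
P\Big(\max_{t\ge n_0}|U_t-1|>C\sqrt{q/n}\Big)\le e^{-q}.
\]

Since $N+1\le3d/L$, there are at most $(ep/s)^{3s}(M+1)^{N+1}\le e^{6d}$ subspaces $\mathcal L_{S,T}$, each of dimension at most $9d$. Almost surely $z+Ew=0$ on the null space of $\nu$, so we may work modulo that space. The unit sphere of each subspace has a $1/4$-net of at most $9^{9d}\le e^{20d}$ points. The norm of a quadratic form is at most twice its largest absolute value on such a net. A union bound with $q=27d$, which A2 permits, finishes the proof.
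\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
Take $K=3C_1$, and take $C_0$ large enough that $C_1\sqrt{d/n}\le1/4$. Work on the events of Lemmas \ref{lem_fusion} and \ref{lem_conc}, which hold together with probability at least $1-2e^{-L}$. Write $\rho=\rho^{(L)}$.

\emph{Step 1: all steps are regular.} By \eqref{conc}, $\hat\nu_j^2$ lies between $3/4$ and $5/4$ times $\|\Theta^*a_j\|^2/n+\sigma(a_j)^2$. Thus $\sigma(a_j)\le2\hat\nu_j$ and $\|R_t\Theta^*a_j\|\le2\sqrt n\,\hat\nu_j$.

Take $w,h,g$ as in \eqref{region} and put $z=\Theta^*w-h$, so that $z+Ew=Yw-h$. The pairs $(g,0)$, $(z,w)$ and $(z,0)$ lie in a common $\mathcal L_{S,T}$. On that subspace \eqref{conc} bounds the norm of a symmetric bilinear form. Hence both
\[
\Big|\Big\langle g,\frac ntP_t(z+Ew)-z\Big\rangle\Big|\qquad\text{and}\qquad\Big|\Big\langle g,\frac ntP_tz-z\Big\rangle\Big|
\]
are at most $C_1\sqrt d\,\|g\|\,\nu(z,w)$. Since $\frac n{n-t}R_t-I=-\frac t{n-t}(\frac ntP_t-I)$ and $t\le n-t$,
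\[
|\langle g,\cD_t(R_t\Theta^*,w,h)\rangle|\le2C_1\sqrt d\,\|g\|\,\nu(z,w)\le K\sqrt{d/t}\,\|g\|\,\|P_t(Yw-h)\|,
\]
where the last inequality uses \eqref{conc} again. So $R_t\Theta^*\in\cK_t$. Lemma~\ref{lem_fusion} and $L\le n$ now give
\begin{equation}\label{short}
\|\bar Fa_j\|\le C\rho_j\quad\text{for all }j .
\end{equation}

\emph{Step 2: the regions are small.} Both $F_t$ and $R_t\Theta^*$ satisfy \eqref{region}. Subtracting, and using \eqref{conc} and $d\le n$, we obtain for all $w,h,g$ as in \eqref{region}
\begin{equation}\label{small}
|\langle g,(F_t-R_t\Theta^*)w\rangle|\le C\|g\|\big\{\sqrt d\,\sigma(w)+\|\Theta^*w-h\|\big\}.
\end{equation}
Also \eqref{conc} gives $\|P_{2n_0}g\|^2\le\frac58\|g\|^2$. Since $R_{2n_0}\preceq H\preceq I$,
\begin{equation}\label{curv}
g^THg\ge\|R_{2n_0}g\|^2\ge\tfrac38\|g\|^2\quad\text{for all }g\in\cH-\cH .
\end{equation}

\emph{Step 3: sparse adjustments.} Fix $k$ and $h\in\cH$, and put $g=\hat h_k-h$. Optimality in \eqref{final} gives $g^THg\le2\langle g,\bar Fe_k-Hh\rangle$. For any $c'\in\R^M$ and $w=e_k-Ac'$,
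\[
\bar Fe_k-Hh=\bar FAc'+H(\Theta^*w-h)+(\bar F-H\Theta^*)w .
\]
With \eqref{curv} this yields
\begin{equation}\label{basic}
\tfrac3{16}\|g\|^2\le\|g\|\sum_j|c_j'|\,\|\bar Fa_j\|+\|g\|\,\|\Theta^*w-h\|+\max_t|\langle g,(F_t-R_t\Theta^*)w\rangle| .
\end{equation}
Moreover $\|\Theta^*w-h\|\le\|\Theta^*e_k-h\|+\sum_j|c_j'|\rho_j$. If $\|c'\|_0\le N$ then $w\in\cW$, and \eqref{short}, \eqref{small} and \eqref{basic} give
\begin{equation}\label{sparse}
\|g\|\le C\Big\{\|\Theta^*e_k-h\|+\sqrt d\,\sigma(e_k-Ac')+\sum_j|c_j'|\rho_j\Big\}.
\end{equation}

\emph{Step 4: general adjustments.} Let $c\in\R^M$ and $\Lambda=\sum_j|c_j|\rho_j$. If $\rho_j=0$ then $\sigma(a_j)=0$, so we may set $c_j=0$ without changing the objective in \eqref{psi}. If then $\Lambda=0$, we have $c=0$ and \eqref{sparse} applies. Otherwise let $c'$ be the average of $N$ independent random vectors in $\R^M$, each equal to $\mathrm{sign}(c_j)(\Lambda/\rho_j)e_j$ with probability $|c_j|\rho_j/\Lambda$. Then $\|c'\|_0\le N$, $\Ex c'=c$ and $\sum_j|c_j'|\rho_j=\Lambda$. Since $\sigma(a_j)/\rho_j\le L^{-1/2}$,
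\[
\Ex\,\sigma\{A(c'-c)\}^2\le\frac{\Lambda^2}{NL}\le\frac{\Lambda^2}d .
\]
Inequality \eqref{sparse} holds for every value of $c'$. Averaging it over $c'$, with the data fixed, gives
\[
\|g\|\le C\big\{\|\Theta^*e_k-h\|+\sqrt d\,\sigma(e_k-Ac)+2\Lambda\big\}.
\]
The triangle inequality and minimization over $h$ and $c$ prove \eqref{main}.
\end{proof}

\subsection*{A.2. Proof of Corollary \ref{cor_cluster}}

In \eqref{psi} choose $c$ with $Ac=|D|^{-1}\sum_{l\in D}(e_k-e_l)$, placing weight $1/|D|$ on each nonzero term. Then $\sigma(e_k-Ac)^2=\mathrm{Var}(\bar\epsilon_D)$, and $\sigma(e_k-e_l)^2\le4\max_m\Sigma_{mm}$. Square \eqref{main} and apply Jensen's inequality to the average of the distances. \qed

\subsection*{A.3. Proof of Theorem \ref{thm_lower}}

We use Fano's inequality in the following form. Suppose that $N_0\ge16$ distributions each have Kullback--Leibler divergence at most $\frac14\log N_0$ from a common reference distribution. Then under the uniform prior every test among them errs with probability at least $1/2$. Consequently, if the corresponding targets are at mutual distance at least $\varepsilon$, every estimator has error at least $\varepsilon/2$ with average probability at least $1/2$.

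Write $\sqrt d\,\sigma(w)=\max_{\|\zeta\|^2\le d}\zeta^T\Sigma^{1/2}w$ in \eqref{psi}. The resulting objective is convex in $c$ and linear in $\zeta$, which ranges over a compact ball. The minimax theorem gives
\[
\Psi_k(\rho)=\max\big\{f_k:\ f=\Sigma^{1/2}\zeta,\ \|\zeta\|^2\le d,\ |f^Ta_j|\le\rho_j\text{ for all }j\big\}.
\]
Let $f$ and $\zeta$ attain the maximum, and put $\lambda=\sqrt{\kappa/2}$. For each vector $g=X\beta$ of A3, with $\beta$ being $s$-sparse, take $B=\lambda\beta f^T$. Then $B\in\mathcal B(\rho)$, because $\|XBa_j\|=\lambda\|g\|\,|f^Ta_j|\le\rho_j$.

Under this $B$, the data are distributed as $(\lambda g\zeta^T+Z)\Sigma^{1/2}$, where $Z$ has independent standard normal entries. The divergence from the law under $B=0$ is therefore at most $\lambda^2d/2=\kappa d/4$. The $k$th columns $\lambda f_kg$ of the mean matrices are at mutual distance at least $\lambda\kappa\Psi_k(\rho)$. Fano's inequality and $\lambda\kappa/2\ge\kappa^{3/2}/3$ complete the proof. \qed

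\subsection*{A.4. Proof of Theorem \ref{thm_res}}

Let $J=r-1\ge d^3$, and let $g_1,\ldots,g_{N_0}$ be the vectors of A3, so that $N_0\ge e^{\kappa d}$.

(a) Let $Q=\min\{\lfloor\sqrt J\rfloor,N_0\}$. Since $d\ge16$ and $d\ge L\ge\log r$, we have $Q\ge16$ and $\log Q\ge(\kappa/3)\log r$. Split responses $2,\ldots,r$ into $Q$ clusters, each of size at least $\lfloor\sqrt J\rfloor\ge d$. Give cluster $q$ the mean $\lambda g_q$, where $\lambda^2=\frac12\log Q$. Under hypothesis $q$, response $1$ also has mean $\lambda g_q$. Averaging over cluster $q$ in \eqref{psi} gives $\Psi_1(\rho^{(\ell)})\le1+\sqrt{2\ell}$.

The hypotheses differ only in the first column. Each has divergence at most $\lambda^2/2=\frac14\log Q$ from the law in which that column has mean zero. By Fano's inequality, under some hypothesis the squared error is at least $\lambda^2\kappa^2/4\ge\kappa^3\log(r)/24$ with probability at least $1/2$.

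(b) Let the errors of responses $2,\ldots,r$ be independent standard normal, and let the error of response $1$ be their sum divided by $\sqrt J$. This $\Sigma$ has unit diagonal. Its nonzero eigenvalues are those of $I_J+\mathbf 1\mathbf 1^T/J$, so the largest is $2$.

Put $\varepsilon=\sqrt{\kappa d/(8J)}$. Draw $g$ uniformly from $g_1,\ldots,g_{N_0}$ and, independently, draw i.i.d.\ Bernoulli$(\varepsilon)$ variables $b_2,\ldots,b_r$ with sum $S$. Give response $l\ge2$ the mean $b_lg$, and give response $1$ the mean $Sg/\sqrt J$. There are at most three clusters.

The first column of $Y$ is $J^{-1/2}$ times the sum of the others, so it adds no information. Given $g$, the other columns are i.i.d.\ from $(1-\varepsilon)N(0,I_n)+\varepsilon N(g,I_n)$. The $\chi^2$ divergence of this mixture from $N(0,I_n)$ is $\varepsilon^2(e^{\|g\|^2}-1)\le2\varepsilon^2$. Hence the Kullback--Leibler divergence of the data from pure noise is at most $2J\varepsilon^2=\kappa d/4$. Fano's inequality gives
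\[
P\big(\|X\tilde\beta-\sqrt J\varepsilon g\|\ge\sqrt J\varepsilon\kappa/2\big)\ge1/2 .
\]

Let $\mathcal A$ be the event $|S-J\varepsilon|\le\kappa J\varepsilon/4$. We have $J\varepsilon\ge d^2\sqrt{\kappa/8}\ge64/\kappa^2$, so $P(\mathcal A)\ge3/4$ by Chebyshev's inequality. On $\mathcal A$ the mean of response $1$ is within $\sqrt J\varepsilon\kappa/4$ of $\sqrt J\varepsilon g$. So with probability at least $1/4$, the event $\mathcal A$ holds and the squared error is at least $J\varepsilon^2\kappa^2/16=\kappa^3d/128$. There is thus a fixed $(g,b)$ satisfying $\mathcal A$ under which this error has probability at least $1/4$.

For this $(g,b)$ take $Ac=J^{-1/2}\sum_{l\ge2:\,b_l=0}e_l$ in \eqref{psi}. Every contrast used has $\rho_j^{(0)}=0$, and $\sigma(e_1-Ac)^2=S/J$. Therefore $\Psi_1(\rho^{(0)})^2\le dS/J\le\frac54d\varepsilon\le1$. \qed

\subsection*{A.5. Proof of Corollary \ref{cor_s}}

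With probability at least $1-2|\mathcal S|e^{-L}$, both \eqref{main} and \eqref{curv} hold for all $s\in\mathcal S$. Put $R=R_{2n_0}$. The candidate fits are $\cF_{2n_0}$-measurable, and given $\cF_{2n_0}$ we have $REe_k\sim N(0,\Sigma_{kk}R)$. So outside an event of probability at most $r|\mathcal S|^2e^{-3L}\le e^{-L}$,
\[
\langle Rg,Ee_k\rangle\le\sqrt{6L\Sigma_{kk}}\,\|Rg\|
\]
for all $k$ and all differences $g$ of two candidates for response $k$.

Let $g$ be the selected fit minus $\hat h_k^{(s)}$. The selection rule gives $\|Rg\|^2\le2\langle Rg,Ye_k-\hat h_k^{(s)}\rangle$, so
\[
\|Rg\|\le2\|\hat h_k^{(s)}-\Theta^*e_k\|+2\sqrt{6L\Sigma_{kk}} .
\]
By \eqref{curv} at the larger of the two sparsity levels, $\|g\|\le2\|Rg\|$. Finally, $\sigma(e_k)\le\sigma(e_k-Ac)+\sum_j|c_j|\sigma(a_j)$ for every $c$, and $L\le d$. Hence $\sqrt{L\Sigma_{kk}}\le\Psi_k(\rho^{(L)})$, and the extra term is absorbed. \qed

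\subsection*{A.6. Proof of Theorem \ref{thm_bin}}

\begin{lemma}\label{lem_sample}
Let $Z_1,\ldots,Z_n$ be independent with $|Z_i|\le b$. Let $I$ be an independent, uniformly random subset of $\{1,\ldots,n\}$ of size $t\ge n/8$. For $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\frac nt\sum_{i\in I}Z_i-\sum_{i=1}^n\Ex Z_i\Big|\le C\Big\{\Big(x\sum_{i=1}^n\Ex Z_i^2\Big)^{1/2}+xb\Big\}.
\]
\end{lemma}

\begin{proof}
By Maclaurin's inequality for elementary symmetric means,
\[
\Ex\exp\Big(\lambda\sum_{i\in I}Z_i\Big)\le\Big(\frac1n\sum_{i=1}^n\Ex e^{\lambda Z_i}\Big)^t\quad\text{for all real }\lambda .
\]
The right side is the moment generating function of a sum of $t$ independent draws from the average of the laws of the $Z_i$. The Chernoff proof of Bernstein's inequality therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bin}]
Fix $n_0\le t\le2n_0$, $w\in\cW$, $h\in\cH$ and a nonzero $g\in\cH-\cH$. Put
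\[
Z_i=g_i(Yw-h)_i,\qquad b=\|g\|_\infty(1+\|w\|_1),\qquad V=\sum_i\Ex Z_i^2 .
\]
Apply Lemma~\ref{lem_sample} with $x=11d$ to $Z_i$ and $Z_i^2$ on the rows already read, and to the constants $\Ex Z_i$ and $g_i^2$ on the unread rows. We have $|\cW|\le rn(2M+1)^N\le e^{4d}$ and $n|\cH|^3\le e^{3d}$. So with probability at least $1-8e^{-4d}\ge1-e^{-d}$, for all such $t,w,h,g$,
\begin{align*}
|\langle g,\cD_t(R_t\Theta^*,w,h)\rangle|&\le C\big(\sqrt{dV}+db\big),\\
\Big|\frac nt\|g\circ P_t(Yw-h)\|^2-V\Big|&\le C\big(b\sqrt{dV}+db^2\big)\le V/2+Cdb^2,\\
\Big|\frac n{n-t}\|R_tg\|^2-\|g\|^2\Big|&\le C\big(\sqrt d\,\|g\|_\infty\|g\|+d\|g\|_\infty^2\big).
\end{align*}
Work on this event and that of Lemma~\ref{lem_fusion}.

By B1 and $L\le d$ we have $\sqrt d\,\|g\|_\infty\le c_0\|g\|$, so for small $c_0$ the third line gives \eqref{curv}. By the second line, the expression in braces in \eqref{region_bin} is within constant factors of $\sqrt{dV}+db$. For large $K$, the first line then gives $R_t\Theta^*\in\cK_t$. All steps are thus regular, and Lemma~\ref{lem_fusion} gives \eqref{short} with $\rho_j=\|\Theta^*a_j\|+\sqrt L$.

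Define the Euclidean seminorm $\sigma_g$ by $\sigma_g(w)^2=\sum_ig_i^2\,\mathrm{Var}(w^Ty_i)/\|g\|^2$. Then $\sigma_g\le\tau$, $\sigma_g(a_j)\le1$, and
\[
V\le\|g\|^2\sigma_g(w)^2+\|g\|_\infty^2\|\Theta^*w-h\|^2 .
\]
Both $F_t$ and $R_t\Theta^*$ satisfy \eqref{region_bin}. Subtracting and using B1,
\begin{equation}\label{small_bin}
|\langle g,(F_t-R_t\Theta^*)w\rangle|\le C\|g\|\big\{\sqrt d\,\sigma_g(w)+\|\Theta^*w-h\|+\sqrt L(1+\|w\|_1)\big\}.
\end{equation}

Now fix $k$, $h$ and $c$, and put $g=\hat h_k-h$. We may assume $g\ne0$. We may also assume $\|c\|_1\le n$, since the error never exceeds $\sqrt n$. Let $\lambda=\max\{1,\lceil\|c\|_1\rceil\}$. Let $c'$ be the average of $N$ independent vectors, each equal to $\lambda\,\mathrm{sign}(c_j)e_j$ with probability $|c_j|/\lambda$ and to zero with the remaining probability. Then $w=e_k-Ac'$ belongs to $\cW$ and $\|w\|_1\le1+2\lambda$.

Inequality \eqref{basic} used only \eqref{final} and \eqref{curv}, so it holds here. Combining it with \eqref{short} and \eqref{small_bin} gives, for every value of $c'$,
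\[
\|g\|\le C\Big\{\|h-\pi_k^*\|+\sqrt d\,\sigma_g(e_k-Ac')+\sum_j|c'_j|\rho_j+\lambda\sqrt L\Big\}.
\]
Average over $c'$ with the data, and hence $g$, fixed. We have $\Ex|c_j'|=|c_j|$ and
\[
\Ex\,\sigma_g\{A(c'-c)\}^2\le\lambda^2/N\le\lambda^2L/d .
\]
Since $\lambda\sqrt L\le\sqrt L+\sum_j|c_j|\rho_j$ and $\sigma_g\le\tau$, the triangle inequality gives the theorem.
\end{proof}

\end{document}
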